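\documentclass[preprint,3p]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\journal{}

\begin{document}
\begin{frontmatter}

\title{On a quantitative Farkas lemma for non-negative solutions to systems of linear equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A system of $N$ linear equations has a non-negative solution exactly when a dual system of inequalities has none. Landmann and Engel asked whether the two problems also control each other quantitatively. We prove three such relations. They hold in every dimension and for every fixed matrix whose rows lie in an open half-space. First, the logarithm of the fractional volume of the dual cone is given, up to absolute constants, by an integral of least-squares values of the original problem with Gaussian right-hand sides. Second, the overlap $q$ in the dual cone and the root mean square residual $\bar r$ for a centred Gaussian right-hand side obey $1-q\le\bar r\le\sqrt2\,(1-q+1/N)^{1/4}$, and $q$ is comparable to $1-\bar r^2$. Third, if the system is solvable and its solutions span $n$ dimensions and have overlap $q$, then all but $O(n\sqrt{1-q+1/n})$ dual inequalities can be satisfied. A converse holds after rescaling the unknowns. The exponents in these bounds are optimal.
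\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

Linear equations for non-negative unknowns describe the stationary states of reaction networks and of communities competing for resources \cite{TM}. One wants to know whether such a system can be solved. If it cannot, one asks by how much it fails, and if it can, how easily the solution is lost.

Farkas' lemma \cite{Farkas} turns the first question into one about a cone of separating hyperplanes. Landmann and Engel \cite{LE} located the solvability threshold of large Gaussian systems by applying Gardner's replica calculation \cite{Gardner} to this cone. The calculation yields its volume and the overlap $q$ between two of its points, and they asked what these say about the original equations away from the threshold. They conjectured that a small overlap goes with a large residual, and an overlap near one with a small residual. For the solvable phase they left open whether the minimal number of violated dual inequalities \cite{GD} is related to the variability among solutions. They later computed the residual and a measure of robustness for the Gaussian ensemble, again with replicas \cite{LE2}.

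Formulas for such volumes are available for particular random ensembles. Gardner's formula was proved for independent patterns in \cite{ST}. Orthogonally invariant patterns were treated with replicas in \cite{SK}, and rigorously for bounded continuous potentials in \cite{OAI}. For a fixed matrix, the mean square residual is governed by the statistical dimension of \cite{ALMT}. Talagrand's transport inequality \cite{Tal} bounds the volume from above in terms of this dimension, but that bound cannot be reversed. For symmetric convex bodies, lower bounds on Gaussian measure were derived from distance estimates at all scales in \cite{JRT}.

Here we show that the relations sought in \cite{LE} follow from convexity alone. They need neither a random matrix nor a large system. We assume only that the rows of the matrix lie in an open half-space, so that the dual cone has positive volume. The logarithm of this volume and the overlap are then both determined, up to absolute factors, by the residuals of the original problem for Gaussian right-hand sides. For a centred right-hand side, the residual of a large system is small if and only if $q$ is near one. In the solvable phase, the number of violated inequalities is bounded above and below by powers of the least variability that any choice of units gives to the solutions.

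Section~\ref{sec2} fixes the notation and provides two lemmas. Section~\ref{sec3} treats the volume, section~\ref{sec4} the overlap and section~\ref{sec5} the violated inequalities. In section~\ref{sec6} we show that the exponents are optimal and apply the results to the perceptron and to resource competition. Section~\ref{sec7} concludes.

\section{Problem and notation}\label{sec2}

Let $\hat a$ be a fixed $M\times N$ matrix with rows $a_\mu$, and let $b\in\R^N$. Exactly one of the problems
\begin{align}
 \hat a^Tx&=b,\qquad x\ge0,\label{P}\\
 \hat ay&\ge0,\qquad b\cdot y<0\label{D}
\end{align}
has a solution. \emph{We assume throughout that $\hat ay>0$ for some $y$.} This holds, for instance, if the entries are non-negative and no row vanishes. The dual cone
\[
 K=\{y:\hat ay\ge0\}
\]
then has interior points. Put $K_b=\{y\in K:b\cdot y\le0\}$. If \eqref{P} is unsolvable, $K_b$ is the closure of the solution set of \eqref{D}. It is also the dual cone of the matrix with the additional row $-b$, so all results on $K$ apply to it.

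The residual is $r(b)=\min_{x\ge0}|\hat a^Tx-b|$. If $\Pi$ denotes the nearest-point projection onto $K$, Moreau's decomposition gives
\begin{equation}\label{moreau}
 r(b)=|\Pi(-b)|=\max_{y\in K,\,|y|\le1}(-b\cdot y),\qquad
 |b|^2-r(b)^2=\dist(-b,K)^2 .
\end{equation}
In particular $r$ is sublinear and $1$-Lipschitz. Sections~\ref{sec3} and~\ref{sec4} use only \eqref{moreau} and hold for every closed convex cone with interior points.

The letter $g$ denotes a standard Gaussian vector, and $\Var Z=\E|Z-\E Z|^2$. The fraction of the sphere occupied by $K$ is $\Omega=\mathbb P(g\in K)$.

Let $F\ne\{0\}$ be a closed convex cone whose linear span has dimension $n$. Its overlap is
\[
 q(F)=\E\,\theta\cdot\theta'=|\E\theta|^2 ,
\]
where $\theta,\theta'$ are independent and uniform among the unit vectors of $F$. Let $X_F$ be a standard Gaussian vector of the span, conditioned to lie in $F$, and put $v(F)=\Var X_F/n$. The length of $X_F$ is independent of its direction and has the law $\chi_n$. Hence $\E|X_F|^2=n$ and $1-v=q\,(\E\chi_n)^2/n$. Since $n-1\le(\E\chi_n)^2\le n$,
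\begin{equation}\label{vq}
 1-q\le v\le1-q+q/n .
\end{equation}

We use the basic properties of differential entropy $h$, relative entropy and mutual information $I$, including Fano's inequality \cite{CT}. Logarithms are natural. The first lemma is a consequence of Caffarelli's theorem.

\begin{lemma}\label{L1}
The standard Gaussian law in $\R^n$, conditioned on a closed convex set with interior points, is the law of $T(g)$ for a $1$-Lipschitz map $T$ such that
\[
 \Var T(g)\le\E\,g\cdot T(g).
\]
Its variance in any direction is at most one.
\end{lemma}

\begin{proof}
Caffarelli's contraction theorem \cite{Caf} states that $T$ can be taken to be the $1$-Lipschitz gradient of a convex function. Its Jacobian is thus symmetric with eigenvalues in $[0,1]$. The Gaussian Poincar\'e inequality and integration by parts give
$\Var T\le\E\operatorname{tr}(\nabla T)^2\le\E\operatorname{tr}\nabla T=\E\,g\cdot T$.
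The last assertion is the Poincar\'e inequality for one component of $T$.
\end{proof}

The second lemma says that a small signal from the cone, added to the noise $X_F$, carries little information, however thin the cone may be. The argument is the maximum entropy bound familiar from the exponential noise channel \cite{AV}. It is an entropic relative of Hartzoulaki's covering argument for convex bodies \cite{Har}.

\begin{lemma}\label{L2}
Let $X=X_F$, and let $Y$ be independent of $X$, square integrable, with values in $F$. Then
\begin{equation}\label{cap}
 I(Y;X+Y)\le\frac n2\log\frac{\E|X+Y|^2}{n}\le\sqrt{n\,\E|Y|^2}.
\end{equation}
\end{lemma}

\begin{proof}
The sum $Z=X+Y$ lies in $F$. Put $t^2=\E|Z|^2/n$. On $F$ the density of $tX$ is proportional to $e^{-|z|^2/2t^2}$, and $tX$ has the same second moment as $Z$. The relative entropy of $Z$ with respect to $tX$ therefore equals $h(tX)-h(Z)$. It is non-negative, so $I(Y;Z)=h(Z)-h(X)\le n\log t$. Finally $t\le1+(\E|Y|^2/n)^{1/2}$.
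\end{proof}

\section{Volume of solutions to the dual problem}\label{sec3}

The difference $|b|^2-r(b)^2$ is the squared length of the best non-negative fit to $b$. Talagrand's inequality \cite{Tal} gives $\E[|g|^2-r(g)^2]\le-2\log\Omega$. For a thin wedge in the plane the left side stays bounded while the right side diverges. The missing information is recovered by giving the right-hand side a mean. For $\tau>0$ let
\begin{equation}\label{defP}
 P(\tau)=\min_{b_0\in\R^N}\Big\{\E\big[|b_0+g|^2-r(b_0+g)^2\big]+\frac{|b_0|^2}{\tau}\Big\}.
\end{equation}
This is a convex minimization that refers only to the original problem.

\begin{theorem}\label{T1}
For every $N$ and every matrix as in section~\ref{sec2},
\[
 \frac14\int_0^\infty\frac{P(\tau)}{1+\tau}\,d\tau\;\le\;-\log\Omega\;\le\;3\int_0^\infty\frac{P(\tau)}{1+\tau}\,d\tau .
\]
\end{theorem}

\begin{proof}
We first bring both sides into the same form. Let $\Delta(Z)$ be the relative entropy of $Z-\E Z$ with respect to $g$. For $s\ge1$ define
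\[
 \psi(s)=\inf_Z\Big\{\Delta(Z)+\frac{|\E Z|^2}{2s}\Big\},\qquad
 p(s)=\inf_Y\Big\{\Var(Y-g)+\frac{|\E Y|^2}{s}\Big\}.
\]
Here $Z$ and $Y$ are square integrable with values in $K$, and $Y$ is a function of $g$.

The relative entropy of $Z-w$ with respect to $g$ is $\Delta(Z)+|\E Z-w|^2/2$. Its infimum over $Z$ is $\Phi(w):=-\log\mathbb P(g+w\in K)$. Likewise, the infimum over $Y$ of $\Var(Y-g)+|\E Y-w|^2$ is $\E\dist(g+w,K)^2$. Now use \eqref{moreau} and the identity $\min_w\{|m-w|^2+|w|^2/\tau\}=|m|^2/(1+\tau)$. This gives
\begin{equation}\label{forms}
 \psi(1)=-\log\Omega,\qquad
 \psi(1+\tau)=\min_w\Big\{\Phi(w)+\frac{|w|^2}{2\tau}\Big\},\qquad
 p(1+\tau)=P(\tau).
\end{equation}
The function $\psi$ is non-increasing. It tends to zero, because $\Phi\to0$ along any ray in the interior of $K$.

\emph{Upper bound.} Take $Z$ and $Y$ as above, with $Z$ independent of $g$. Then $Z'=(Z+Y)/\sqrt2$ lies in $K$, and
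\[
 Z'-\E Z'=\frac{U+g}{\sqrt2},\qquad U=(Z-\E Z)+(Y-\E Y-g).
\]
Given $g$, the vector $U$ is a translate of $Z-\E Z$. The pair $(U,g)$ therefore has relative entropy $\Delta(Z)+\Var(Y-g)/2$ with respect to two independent standard Gaussian vectors. The map $(u,g)\mapsto(u+g)/\sqrt2$ sends such a Gaussian pair to a standard Gaussian vector, and it cannot increase relative entropy. Hence
\[
 \Delta(Z')\le\Delta(Z)+\tfrac12\Var(Y-g).
\]
Moreover
\[
 \frac{|\E Z'|^2}{2s}=\frac{|\E Z+\E Y|^2}{4s}\le\frac{|\E Z|^2}{3s}+\frac{|\E Y|^2}{s}.
\]
Adding these and optimizing, we find $\psi(s)\le\psi(3s/2)+p(s)$. Iteration gives $\psi(1)\le\sum_{j\ge0}p(s_j)$ with $s_j=(3/2)^j$. Since $sp(s)$ is non-decreasing,
\[
 \int_{s_j}^{s_{j+1}}\frac{p(s)}{s}\,ds\ge s_jp(s_j)\int_{s_j}^{s_{j+1}}\frac{ds}{s^2}=\frac{p(s_j)}3 .
\]
Summing over $j$ proves the upper bound.

\emph{Lower bound.} Fix $s=1+\tau>1$. The function $\Phi$ is smooth, and it is convex by Pr\'ekopa's theorem. So the minimizer $w$ in \eqref{forms} is unique, and $\psi'(s)=-|w|^2/2\tau^2$. Let $Z$ have the law of $g+w$ conditioned on $K$, and let $m=\E Z$. Since $\nabla\Phi(w)=w-m$, stationarity gives
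\[
 m-w=\frac w\tau=\frac ms,\qquad \psi'(s)=-\frac{|m|^2}{2s^2}.
\]
As $K$ is a cone, $\int_Ke^{-|tz-w|^2/2}dz$ is proportional to $t^{-N}$. Differentiating at $t=1$ yields $\E\,Z\cdot(Z-w)=N$, that is,
\[
 N-\Var Z=m\cdot(m-w)=|m|^2/s .
\]
Apply Lemma~\ref{L1} to $K-w$ and put $Y=T(g)+w$, which has the law of $Z$. Then
\[
 \Var(Y-g)=\Var Z+N-2\,\E\,g\cdot T(g)\le N-\Var Z .
\]
Thus $p(s)\le2|m|^2/s=-4s\psi'(s)$. Dividing by $s$ and integrating over $s>1$ completes the proof.
\end{proof}

\section{Overlap and residual}\label{sec4}

We begin with a centred right-hand side, $b=g/\sqrt N$, and write $\bar r=(\E\,r(b)^2)^{1/2}$. By \eqref{moreau}, $N\bar r^2=\E|\Pi g|^2$ is the statistical dimension of $K$.

\begin{theorem}\label{T2}
With $v=v(K)$,
\begin{equation}\label{main}
 v^2\le\bar r^2\le\frac{2\sqrt v}{1+\sqrt v}.
\end{equation}
In particular the overlap $q=q(K)$ satisfies
\begin{equation}\label{qr}
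 1-q\le\bar r\le\sqrt2\,\Big(1-q+\frac1N\Big)^{1/4},\qquad
 \Big(1-\frac1N\Big)\frac q4\le1-\bar r^2\le2q .
\end{equation}
\end{theorem}

\begin{proof}
Let $T$ be the map of Lemma~\ref{L1} for $K$. Every $y\in K$ satisfies $g\cdot y\le\Pi g\cdot y$. Therefore
\[
 Nv\le\E\,g\cdot T(g)\le\E\,\Pi g\cdot T(g)\le\sqrt{N\bar r^2}\,\sqrt N ,
\]
which is the lower bound in \eqref{main}.

For the upper bound we send a multiple of $\Pi g$ through the channel of Lemma~\ref{L2}. Put $d=\bar r^2>0$ and $\eta=1-d$, and define $m,e\ge0$ by
\[
 |\E\Pi g|^2=Nm^2,\qquad \E|\Pi g-\E\Pi g-dg|^2=Ne^2 .
\]
Since $g\cdot\Pi g=|\Pi g|^2$, expanding the square gives
\begin{equation}\label{budget}
 m^2+e^2=d\eta .
\end{equation}
For $\lambda>0$ let $Z=X_K+\lambda\Pi g$, with $X_K$ independent of $g$. Then $Z-\E Z=\lambda dg+W$, where $\E\,g\cdot W=0$ and $\E|W|^2=N(v+\lambda^2e^2)$. The best scalar multiple of $Z-\E Z$ estimates $g$ with mean square error
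\[
 \Big(1+\frac{\lambda^2d^2}{v+\lambda^2e^2}\Big)^{-1}
\]
per component. The entropy $h(g\,|\,Z)$ is at most that of a Gaussian vector with this variance. Together with Lemma~\ref{L2} and $|\E X_K|^2=N(1-v)$, this yields
\[
 \frac N2\log\Big(1+\frac{\lambda^2d^2}{v+\lambda^2e^2}\Big)\le I(g;Z)\le\frac N2\log\big(1+\lambda^2d+2\lambda m\sqrt{1-v}\big).
\]
Consequently, for all $\lambda>0$,
\begin{equation}\label{all}
 d^2\le(v+\lambda^2e^2)\Big(d+\frac{2m\sqrt{1-v}}{\lambda}\Big).
\end{equation}

If $m=0$, the limit $\lambda\to0$ gives $d\le v$, which implies the claim. Otherwise $\eta>0$, and we choose $\lambda=2m\sqrt{v/\eta}\,/d$. By \eqref{budget} we have $2me\le d\eta$, so $\lambda^2e^2\le v\eta$. Then \eqref{all} implies
\[
 1-\eta\le(1+\eta)\big(v+\sqrt{v(1-v)\eta}\,\big).
\]
The left side decreases in $\eta$ and the right side increases. They agree at $\eta=(1-\sqrt v)/(1+\sqrt v)$. So $\eta$ is at least this number, which proves \eqref{main}.

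It follows that $(1-v)/4\le1-\bar r^2\le2(1-v)$. Now \eqref{qr} is a consequence of \eqref{vq}.
\end{proof}

In \cite{LE} the right-hand side has a mean, and the overlap refers to the solutions of \eqref{D} for the given $b$. The next result covers this setting.

\begin{theorem}\label{T3}
Let $b=b_0+\gamma g/\sqrt N$ with any $b_0\in\R^N$ and $\gamma>0$, and let $\rho=(\E\,r(b)^2)^{1/2}/\gamma$. Put $q_b=q(K_b)$ if \eqref{P} is unsolvable and $q_b=1$ otherwise. Then
\[
 \frac12\,\E(1-q_b)^2\;\le\;\rho\;\le\;\frac{r(b_0)}\gamma+\sqrt2\,\Big(\E(1-q_b)+\frac1N\Big)^{1/4}+\frac2{\sqrt N}.
\]
In particular, for any sequence of systems with $N\to\infty$ that are solvable at $b=b_0$, we have $\rho\to0$ if and only if $q_b\to1$ in probability.
\end{theorem}

\begin{proof}
By scaling we take $\gamma=1$. Almost surely $b$ is not on the boundary of the cone generated by the rows. Then either \eqref{P} is unsolvable or $K_b=\{0\}$. Let $\xi$ be an independent copy of $g$. By the minimax theorem,
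\begin{equation}\label{minimax}
 w:=\max_{y\in K_b,\,|y|\le1}\frac{-\xi\cdot y}{\sqrt N}=\inf_{t\ge0}r\Big(\frac\xi{\sqrt N}+tb\Big).
\end{equation}
We apply Theorem~\ref{T2} to $K_b$ and average over $b$, using Jensen's inequality on the right:
\begin{equation}\label{w}
 \E(1-q_b)^2\le\E w^2\le2\big(\E(1-q_b)+1/N\big)^{1/2}.
\end{equation}

For the lower bound take $t=1/\varepsilon$ in \eqref{minimax}, so that $\varepsilon w\le r(b+\varepsilon\xi/\sqrt N)$. The argument of $r$ has the law of $b_0+\sqrt{1+\varepsilon^2}\,g/\sqrt N$. Since $r$ is $1$-Lipschitz, $\varepsilon(\E w^2)^{1/2}\le\rho+\varepsilon^2/2$. Optimizing over $\varepsilon$ gives $\E w^2\le2\rho$.

For the upper bound we use the rotation argument of Maurey and Pisier \cite{Pis}. Write $t=\tan\phi$ and $g_\phi=(\xi\cos\phi+g\sin\phi)/\sqrt N$. By sublinearity,
\[
 r\Big(\frac\xi{\sqrt N}+tb\Big)\ge r(b_0\sin\phi+g_\phi)\ge r(b_0+g_\phi)-r(b_0).
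\]
Since $b=b_0+g_{\pi/2}$, it follows that
\[
 r(b)\le w+r(b_0)+\int_0^{\pi/2}\big|\nabla r(b_0+g_\phi)\cdot\partial_\phi g_\phi\big|\,d\phi .
\]
For each $\phi$ the derivative $\partial_\phi g_\phi$ is independent of $g_\phi$ and has the same law. The integrand thus has $L^2$ norm at most $1/\sqrt N$. Taking $L^2$ norms and using \eqref{w} completes the proof.
\end{proof}

\section{Violated inequalities in the solvable phase}\label{sec5}

Now fix $b\ne0$ such that \eqref{P} is solvable. By our assumption on the rows the solutions form a bounded polytope $\mathcal P\subset\R^M$. Let $F$ be the cone generated by $\mathcal P$, and let $n=\dim\mathcal P+1$ be its dimension. The variability of the solutions is measured by $1-q(F)$. The minimal number of violated dual inequalities is
\[
 k=\min_{y:\;b\cdot y<0}\#\{\mu:a_\mu\cdot y<0\}.
\]
By Farkas' lemma, $k$ is also the least number of unknowns whose removal makes \eqref{P} unsolvable. Equivalently, it is the least size of a set of coordinates that meets the support of every non-zero vector of $F$.

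A change of units $x_\mu\mapsto c_\mu x_\mu$, $a_\mu\mapsto a_\mu/c_\mu$ with $c_\mu>0$ preserves $k$ but changes the overlap. The converse part of the theorem takes this freedom into account.

\begin{theorem}\label{T4}
Let $b\neq0$ and let \eqref{P} be solvable.
\begin{enumerate}
\item[(a)] In any units, $k\le10^4\,n\sqrt{1-q(F)+1/n}$.
\item[(b)] The infimum of $1-q(F)$ over all choices of units is at most $k/n$.
\item[(c)] Let $U$ be uniform on $\mathcal P$, and put $q_{\mathcal P}=|\E U|^2/\E|U|^2$ and $R=\min_{x\in\mathcal P}|x|$. Then
\[
 k\le10^4\,\frac{(\E|U|^2)^{1/2}}{R}\;n\sqrt{1-q_{\mathcal P}+1/n}.
\]
\end{enumerate}
\end{theorem}

The idea behind (a) and (c) is that, if many unknowns can be removed without much harm, the choice of the removed unknowns encodes a long message. This message can be read through noise of small variance, which Lemma~\ref{L2} forbids. We use the double sampling known from $\varepsilon$-nets \cite{HW}, in the information-theoretic form of \cite{SZ}.

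\begin{lemma}\label{L3}
Let $X$ be a square integrable random vector in $\R^M$, and let $L>0$. Suppose that $I(Y;X+Y)\le L\max|Y|$ for every $Y$ that is independent of $X$ and takes finitely many values in $F$. Then $k\le10^4L\sqrt{\Var X}$.
\end{lemma}

\begin{proof}
Let $\sigma_\mu$ be the standard deviation of $X_\mu$, so that $|\sigma|^2=\Var X$. Let $F'\ne\{0\}$ arise from $F$ by requiring some coordinates to vanish, and put
\[
 \omega=\omega(F')=\max\{\sigma\cdot x:\ x\in F',\ |x|=1\}.
\]
Let $x^*$ be a maximizer. We shall use the following form of Fano's inequality. If each of $d$ independent fair bits can be guessed from an observation with error probability at most $1/4$, then their mutual information with the observation is at least $d/8$.

\emph{Step 1: $L\omega\ge1/32$.} Let $Y$ equal $0$ or $\lambda x^*$ according to a fair bit, where $\lambda>4\omega$. As $x^*\ge0$, the standard deviation of $X\cdot x^*$ is at most $\sigma\cdot x^*=\omega$. Compare $(X+Y-\E X)\cdot x^*$ with $\lambda/2$. By Chebyshev's inequality this recovers the bit with error probability at most $1/4$. So $L\lambda\ge1/8$, and we let $\lambda\downarrow4\omega$.

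\emph{Step 2: removing a few coordinates lowers $\omega$.} Suppose that for every set $S$ of at most $d$ coordinates there is a unit vector $x^S\in F'$ that vanishes on $S$ and has $\sigma\cdot x^S\ge\frac{31}{32}\omega$. We claim that $d\le256L\omega$.

The projection of $\sigma$ onto $F'$ is $\omega x^*$, so $\sigma\cdot x\le\omega\,x^*\cdot x$ on $F'$. Hence $|x^S-x^*|^2\le1/16$. For the probability distribution $\pi_\mu=(x^*_\mu)^2$ this gives
\begin{equation}\label{close}
 \pi\{\mu:x^S_\mu<x^*_\mu/2\}\le4|x^S-x^*|^2\le1/4 .
\end{equation}
Draw $2d$ indices $\mu_j^0,\mu_j^1$ from $\pi$ and $d$ fair bits $\beta_j$, where $j=1,\dots,d$. All of these are independent of each other and of $X$. Put
\[
 S=\{\mu_j^{\beta_j}:j\le d\},\qquad Y=\lambda x^S,\qquad\lambda=32\,\omega .
\]
An observer knows the indices and $X+Y$. With $\mu=\mu_j^0$, the observer guesses $\beta_j=0$ if $(X+Y-\E X)_\mu<\lambda x^*_\mu/4$, and $\beta_j=1$ otherwise. If $\beta_j=0$ then $Y_\mu=0$. An error therefore requires one of two events.
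\begin{itemize}
\item The noise is large, $|X_\mu-\E X_\mu|\ge\lambda x^*_\mu/4$. By Markov's inequality this has probability at most $\sum_{\mu:\pi_\mu>0}\pi_\mu\,4\sigma_\mu/(\lambda x^*_\mu)=4\omega/\lambda=1/8$.
\item The bit is $\beta_j=1$ and $x^S_\mu<x^*_\mu/2$. Given $\beta_j=1$, the index $\mu_j^0$ is independent of $S$. By \eqref{close} this event has probability at most $1/8$.
\end{itemize}
The bits are independent of the indices. Their mutual information with $X+Y$, given the indices, is thus at least $d/8$. For fixed indices $Y$ is a function of the bits, so by hypothesis this information is at most $L\lambda$. The claim follows.

\emph{Step 3: iteration.} By the first two steps there is a set of at most $256L\omega+1\le288L\omega$ coordinates whose removal either reduces $F'$ to $\{0\}$ or multiplies $\omega$ by less than $31/32$. Start from $F$ and repeat. By Step 1 the process reaches $\{0\}$. The total number of removed coordinates is at most $288\cdot32\,L\,\omega(F)\le10^4L|\sigma|$.
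\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4}]
(a) By Lemma~\ref{L2} we may apply Lemma~\ref{L3} with $X=X_F$ and $L=\sqrt n$. Then use \eqref{vq}.

(b) Let $S$ be a set of $k$ coordinates that meets all supports. By compactness there is a constant $c$ with $|x_{S^c}|\le c|x_S|$ on $F$. Multiply the coordinates outside $S$ by $\varepsilon$, and let $X$ be the conditioned Gaussian vector of the new cone. Each coordinate in $S$ has variance at most one by Lemma~\ref{L1}. The others contribute at most $\varepsilon^2c^2\,\E|X|^2$ in total. Hence $n(1-q)\le\Var X\le k+\varepsilon^2c^2n$, and we let $\varepsilon\to0$.

(c) The linear function $\ell(x)=b\cdot\hat a^Tx/|b|^2$ equals one on $\mathcal P$, so $\ell(x)\le|x|/R$ on $F$. Let $X=\Gamma U$, where $\Gamma$ is an independent Gamma variable of shape $n$ and scale one. The density of $X$ on $F$ is proportional to $e^{-\ell}$, and $\E\ell(X)=n$. The proof of Lemma~\ref{L2}, with $t=\E\ell(X+Y)/n$, gives
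\[
 I(Y;X+Y)\le n\log\big(1+\E\ell(Y)/n\big)\le\max|Y|/R .
\]
Also $\Var X=n(n+1)\E|U|^2-n^2|\E U|^2=n^2\,\E|U|^2\,(1-q_{\mathcal P}+1/n)$. Lemma~\ref{L3} with $L=1/R$ gives the claim.
\end{proof}

\section{Special cases}\label{sec6}

\subsection{Cones that attain the bounds}

\emph{The bound $\bar r\ge1-q$.} Fix $s\in(0,1)$, and let $j=\lfloor sN\rfloor$ and $m=N-j-1$. Consider the cone of points $(t,x,z)\in\R\times\R^j\times\R^m$ with
\[
 |x|\le t\sqrt{j/(m+1)},\qquad|z|\le\varepsilon t .
\]
As $\varepsilon\to0$ it shrinks to a circular cone in $\R^{j+1}$ whose half-angle has squared sine $j/N$. That cone has statistical dimension $j^2/N+O(1)$ \cite{ALMT}. So $\bar r\to s$ when first $\varepsilon\to0$ and then $N\to\infty$.

As $\varepsilon\to0$, the Gaussian integral over $z$ becomes proportional to $t^m$. The limit law of $(t,x)$ is that of a $\chi_{m+1}$ variable and an independent standard Gaussian vector, conditioned on the first constraint. This event has probability tending to $1/2$, and $\E x=0$ by symmetry. Hence $v\ge\E|x|^2/N\to s$, and \eqref{main} forces $1-q\to s$. Both $q$ and $\bar r$ are continuous under exhaustion by polyhedral cones. The bound $\bar r\ge1-q$ is therefore asymptotically attained by matrices, at every value $q\in(0,1)$.

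\emph{The exponent $1/4$.} For $n=j+m\ge4j$ consider
\begin{equation}\label{ex}
 \Big\{(x,z)\in\R_+^j\times\R_+^m:\ \sum_lz_l\le\varepsilon\min_ix_i\Big\}.
\end{equation}
It contains the orthant $\R_+^j\times\{0\}$. Viewed as a dual cone with $N=n$, it thus has $\bar r^2\ge j/2n$.

As $\varepsilon\to0$, the density of $x$ becomes proportional to $t^me^{-|x|^2/2}$, where $t=\min_ix_i$. Given $t$ and the position of the minimum, each other difference $u=x_i-t$ has density proportional to $e^{-tu-u^2/2}$ on $u>0$. Its second moment is at most $2/t^2$. The density of $t$ is proportional to
\[
 t^{m-j+1}e^{-jt^2/2}\Big(\int_0^\infty e^{-u-u^2/2t^2}du\Big)^{j-1}.
\]
The last factor increases with $t$. So $jt^2$ stochastically dominates $\chi^2_{m-j+2}$, and $\E t^{-2}\le j/(m-j)$. The mean square distance of $x$ from the diagonal is thus at most $2j^2/(m-j)\le4j^2/n$.

Let $e$ be the unit vector along this diagonal. Since $0\le\theta\cdot e\le1$, we have $\sqrt q\ge\E(\theta\cdot e)^2\ge1-4j^2/n^2-o(1)$ as $\varepsilon\to0$. For small $\varepsilon$, therefore,
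\[
 1-q\le9(j/n)^2,\qquad\bar r\ge(1-q)^{1/4}/\sqrt6 .
\]
The two examples show that both exponents in the first part of \eqref{qr} are optimal. They also show that no single function expresses $\bar r$ through $q$ for all matrices.

\emph{The exponents in Theorem~\ref{T4}.} Add to \eqref{ex} the $j$ slack variables $\varepsilon x_i-\sum_lz_l$, and require all unknowns to sum to one. This is a system of the form \eqref{P}. Call its solution cone $F_j$. The slack variables are $O(\varepsilon|x|)$, so the estimate $1-q\le9(j/n)^2$ persists for small $\varepsilon$. The coordinates $x_1,\dots,x_j$ meet all supports, and there are $j$ solutions with disjoint supports. Hence $k=j\ge n\sqrt{1-q}/3$, and the exponent in (a) is optimal.

For (b) take the product of $\R_+^{j-1}$ and a cone $F_1$ of any dimension, again with all unknowns summing to one. Here too $k=j$. In any units the orthant factor contributes $(j-1)(1-2/\pi)$ to $\Var X_F$. So $n(1-q)\ge(k-1)(1-2/\pi)-1$ for every choice of units.

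\subsection{The storage problem of a perceptron with arbitrary patterns}

Gardner located the storage capacity by the condition $q\to1$ \cite{Gardner}. Theorem~\ref{T2} shows that this criterion is correct for every set of patterns $\xi_1,\dots,\xi_M\in\R^N$ in general position, meaning that any $N$ or fewer are linearly independent. Let $a_\mu=\pm\xi_\mu$ with independent fair signs. Then either our assumption on the rows holds, or $K=\{0\}$. In the latter case $\bar r=0$, and we put $q=1$.

The mean of $\bar r^2$ is given by a known count, see \cite{KS}, which we recall. For a set $J$ of fewer than $N$ patterns, project $g$ onto their orthogonal complement. For almost every $g$, this vector equals $\Pi g$ for exactly one choice of signs. The signs in $J$ are fixed by the Lagrange multipliers and the others by feasibility. Every non-zero value of $\Pi g$ arises in this way from exactly one $J$. Hence the average of $\bar r^2$ over the signs is $\E(1-H/N)_+$, where $H$ is binomial with parameters $M$ and $1/2$.

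For $M/N\to\alpha\le2$, Theorem~\ref{T2} and Jensen's inequality now give
\[
 \tfrac14(1-\alpha/2)^2-o(1)\;\le\;\E(1-q)\;\le\;(1-\alpha/2)^{1/2}+o(1),
\]
uniformly in the patterns. However the patterns are correlated, the mean overlap stays away from one below Cover's capacity $\alpha=2$ \cite{Cover} and tends to one as the capacity is approached.

\subsection{Resource competition}

In MacArthur's model \cite{TM} the rows of $\hat a$ are non-zero, non-negative consumption profiles and $b$ is the supply. Our assumption on the rows holds for every such species pool. If the pool can balance the mean supply, then $r(b_0)=0$ in Theorem~\ref{T3}. For Gaussian supply fluctuations and large $N$, the unbalanced part of the supply is then small compared with the fluctuations exactly when the dual overlap is close to one. In the solvable phase, $k$ is the least number of species whose loss makes balance impossible. By Theorem~\ref{T4}, if the balancing abundance vectors are nearly parallel, this number is small compared with $n$.

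The same applies to the Gaussian ensemble of \cite{LE}. There the entries have mean $A$ and $b_0=(B,\dots,B)$, and we take $A,B>0$. With probability tending to one all row sums are positive, so our assumption holds. For $M/N\to\alpha>2$, Cover's theorem \cite{Cover} shows that with probability tending to one the origin is a convex combination of the centred rows. Then $(A,\dots,A)$ is a convex combination of the rows, and $r(b_0)=0$.

\section{Conclusion}\label{sec7}

We have shown that the two sides of Farkas' alternative constrain each other quantitatively, for every matrix whose rows lie in an open half-space. The residuals for Gaussian right-hand sides determine the logarithmic volume of the dual cone and its overlap up to absolute factors. For a centred right-hand side and large $N$, the residual lies between $1-q$ and a constant times $(1-q)^{1/4}$. This confirms the qualitative expectation of \cite{LE} far beyond the Gaussian ensemble, although an exact relation between $q$ and the residual does not hold in this generality. In the solvable phase the least variability over all units lies between a constant times $(k/n)^2$ and $k/n$, up to an error $1/n$, and both orders occur.

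We have not determined the best constants in Theorems~\ref{T1} and~\ref{T4}, nor the exact upper boundary of the attainable pairs $(q,\bar r)$. Theorems~\ref{T1}--\ref{T3} use the Gaussian law of the right-hand side, and other distributions remain to be studied.

\end{document}
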